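# A Short Proof of the Sparsity Bound for Interaction Primitives in DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Ren, Gao, Shen and Zhang (2024) on sparse interactions in deep neural networks (DNNs). The theorem concerns a network with $n$ input variables and has three hypotheses. (i) No interaction involves more than $M$ variables. (ii) The average output does not decrease as variables are unmasked. (iii) This average grows at most like a power $p$ of the number of unmasked variables. It concludes that the interactions of each order have total effect $\mathcal O(n^{p+\delta})$, for an exponent $\delta$ satisfying certain inequalities. We derive the full statement from one polynomial identity, with no determinant or base-$n$ expansion. The same identity gives the explicit estimate $n^\delta\le 8^M$, so the growth rate is $\mathcal O(n^p)$ for fixed $M$.

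## 1 Introduction

A recurring question in explainable AI is whether a short list of symbolic patterns can account for the output of a DNN. One formalization takes the patterns to be Harsanyi interactions (Harsanyi, 1963). Each set $S$ of input variables has an effect $I(S)$, which is added to the output exactly when all of $S$ is unmasked. The question then becomes *how many of the $2^n$ effects can be large*.

Ren et al. (2024) studied this question under conditions (i)–(iii). Their main result, Theorem 2, controls the sum $A^{(k)}$ of the effects of order $k$. Their Theorem 3 deduces a bound on the number of salient effects. The proof uses Möbius inversion, a double-counting lemma, and a rank lemma established by a binomial determinant. It then expands each normalized $A^{(k)}$ in base $n$, selects a masking level by contradiction, and treats two possible signs.

We prove both theorems, under the same hypotheses, from one observation: **the sums $A^{(k)}$ are the coefficients of the expected output $F(t)$ when each variable is kept independently with probability $t$.** Evaluating $F$ at $t=1$ and normalizing gives the published statement. Interpolating $F$ at $M+1$ points gives, in addition, a bound on $\delta$ that does not depend on the network. Appendices A.1–A.3 contain the whole argument. Its only tools are the binomial theorem and, for the additional bound, Lagrange's interpolation formula.

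## 2 Related Work

We draw on three lines of work.

• *Sparsity of interactions.* Ren et al. (2023) and Li and Zhang (2023) observed sparsity experimentally. The closest work is Ren et al. (2024), from which we take the setting, the notation, the normalization by a largest term, and the counting step in Theorem 3. Theirs is the only earlier proof of the theorem that we know. Later studies, such as Qin et al. (2026), invoke it by citation. Zhang, Ren and Lou (2026) treat AND-OR interactions under different hypotheses, with a bound defined by an optimization problem that they evaluate on sampled sequences.

• *Reduction to one variable.* The polynomial $F$ is the diagonal of the multilinear extension of Owen (1972), so Theorem 1 below is classical. In complexity theory it is a folklore variant of the symmetrization of Minsky and Papert (1969). Kothari et al. (2026, Fact 5 and Corollary 1) record its attribution to Shi and use it to control a sum of first-order coefficients.

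• *Coefficients of bounded polynomials.* The interpolation estimate with constant $8^M$ is also known; see Sherstov (2018, Section 2.6). Sherstov (2013) used univariate coefficient bounds to control the homogeneous parts of a bounded polynomial, and Iyer et al. (2021) obtained tight bounds of that kind.

Our contribution is to apply these ideas to the sparsity theorem. We include proofs of both the identity and the estimate.

## 3 One polynomial controls the interactions of every order

### 3.1 Overview of interactions and random masking

• **Definition.** Fix a network $v:\mathbb R^n\to\mathbb R$, a sample $\boldsymbol x$ and a baseline $\boldsymbol b$, and let $N=\{1,\dots,n\}$. For $T\subseteq N$, the masked sample $\boldsymbol x_T$ agrees with $\boldsymbol x$ on $T$ and with $\boldsymbol b$ elsewhere. Put $u(T)=v(\boldsymbol x_T)-v(\boldsymbol x_\emptyset)$. The *Harsanyi interaction* of $S\subseteq N$ is

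$$I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}\,u(T),\tag{1}$$

and its *order* is $|S|$. We group outputs and interactions by size:

$$\bar u^{(m)}=\binom nm^{-1}\sum_{|T|=m}u(T),\qquad A^{(k)}=\sum_{|S|=k}I(S).$$

In particular, $\bar u^{(0)}=A^{(0)}=0$.

• **Random masking.** These two sequences are the coefficients of one polynomial in two different bases.

**Theorem 1** (Classical; proven in Appendix A.1). *As polynomials in $t$,*

$$F(t)\overset{\rm def}{=}\sum_{k=1}^n A^{(k)}t^k=\sum_{m=0}^n\binom nm t^m(1-t)^{n-m}\,\bar u^{(m)}.\tag{2}$$

For $t\in[0,1]$, the right-hand side is a weighted average of the numbers $\bar u^{(m)}$. It is the expectation of $u(T)$ when each variable belongs to $T$ independently with probability $t$.

### 3.2 Proving the sparsity bound

Let $1\le M<n$ be integers and let $p>0$ be real. The hypotheses are those of Ren et al. (2024).

**Assumption 1** (Bounded order). *$I(S)=0$ whenever $|S|>M$.*

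This is their Assumption 1-$\alpha$, and it gives $\deg F\le M$. Their alternative Assumption 1-$\beta$, that all derivatives of $v$ of order above $M$ vanish, implies it (Appendix A.4).

**Assumption 2** (Monotonicity). *$\bar u^{(m')}\le\bar u^{(m)}$ for $0\le m'\le m\le n$.*

**Assumption 3** (Robustness to masking). *$\bar u^{(m')}\ge (m'/m)^p\,\bar u^{(m)}$ for $1\le m'\le m\le n$.*

We use Assumption 3 only for $m'=1$ and $m=n$. Together with Assumption 2, it gives

$$0=\bar u^{(0)}\le\bar u^{(1)}\le\dots\le\bar u^{(n)}\le n^p\,\bar u^{(1)}.\tag{3}$$

**Bounding the total effect of each order.** Part (a) below is Theorem 2 of Ren et al. (2024). Part (b) strengthens it. In the statement, sums over $i$ run over $0\le i\le\lfloor p\rfloor-1$ and are empty if $p<1$.

**Theorem 2** (Proven in Appendix A.2). *Suppose that Assumptions 1–3 hold.*

*(a) There are $m_0\in\{n-M,\dots,n\}$ and real numbers $\delta$, $\lambda^{(k)}$, $a_i^{(k)}$ such that*

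$$A^{(k)}=\Big(\lambda^{(k)}n^{p+\delta}+\sum_i a_i^{(k)}n^i\Big)\bar u^{(1)}\qquad(1\le k\le M),\tag{4}$$

*with $|\lambda^{(k)}|\le1$, $|a_0^{(k)}|<n$, and $|a_i^{(k)}|\in\{0,\dots,n-1\}$ for $i\ge1$. The quantities*

$$\lambda=\sum_{k=1}^M\frac{\binom{m_0}{k}}{\binom nk}\lambda^{(k)},\qquad a_i=\sum_{k=1}^M\frac{\binom{m_0}{k}}{\binom nk}a_i^{(k)}$$

*satisfy $\lambda\ne0$ and*

$$\delta\le\log_n\Big(\frac1\lambda\Big(1-\sum_i a_in^{i-p}\Big)\Big)\quad\text{if }\lambda>0,\tag{5}$$

$$\delta\le\log_n\Big(\frac1{-\lambda}\sum_i a_in^{i-p}\Big)\quad\text{if }\lambda<0.\tag{6}$$

*(b) We have*

$$\sum_{k=1}^M|A^{(k)}|\le 8^M\,\bar u^{(n)}\le 8^Mn^p\,\bar u^{(1)}.\tag{7}$$

*Moreover, (a) holds with $m_0=n$, all $a_i^{(k)}=0$, and $\lambda\ge8^{-M}$. For this choice, $n^\delta\le8^M$.*

The coefficients in (a) are not unique, and our proof uses that freedom. The simplification does not depend on it: Appendix B gives a short proof of (5) and (6) for every representation (4) with a nonzero leading term, including the base-$n$ representation of Ren et al.

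**Counting salient interactions.** Fix a threshold $\tau>0$, and put

$$R^{(k)}=\big|\{S:|S|=k,\ |I(S)|\ge\tau\}\big|,\qquad \eta^{(k)}=\frac{A^{(k)}}{\sum_{|S|=k}|I(S)|}.$$

If the denominator vanishes, then $R^{(k)}=0$. Otherwise there are two cases.

• **Case 1: The effects of order $k$ do not cancel exactly.** The first inequality below is Theorem 3 of Ren et al. (2024).

**Theorem 3** (Proven in Appendix A.3). *Suppose that Assumptions 1–3 hold, that $1\le k\le M$, and that $\eta^{(k)}\neq0$. For every representation (4),*

$$R^{(k)}\le\frac{\bar u^{(1)}}{\tau|\eta^{(k)}|}\Big|\lambda^{(k)}n^{p+\delta}+\sum_i a_i^{(k)}n^i\Big|\le\frac{8^Mn^p\,\bar u^{(1)}}{\tau|\eta^{(k)}|}.$$

If $M$ and $p$ are fixed and $\bar u^{(1)}/(\tau|\eta^{(k)}|)$ stays bounded, then $R^{(k)}=\mathcal O(n^p)$. For $k>p$, this is a vanishing fraction of the $\binom nk$ candidates.

• **Case 2: The effects of order $k$ cancel exactly.** Then $\eta^{(k)}=0$, and neither the original bound nor ours applies. Scenario 3 below shows that every interaction of that order may be salient.

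### 3.3 When is the bound large?

Three examples show the roles of $p$, $M$ and $\eta^{(k)}$. In each, $\boldsymbol x=(1,\dots,1)$, $\boldsymbol b=\boldsymbol 0$, and $v$ is a polynomial of degree $M$, so Assumption 1 holds. By (1), for $S\neq\emptyset$ the effect $I(S)$ is the coefficient of $\prod_{i\in S}x_i$ in $v$ after reduction by the rule $x_i^2=x_i$.

**Scenario 1.** Let $p=M$ and $v=(x_1+\dots+x_n)^p$. Then $\bar u^{(m)}=m^p$, so Assumptions 2 and 3 hold. For fixed $p$ we have $A^{(p)}=p!\binom np\sim n^p\,\bar u^{(1)}$. Thus the exponent in (7) cannot be lowered in general.

**Scenario 2.** Let $v=1-\prod_{i=1}^M(1-x_i)$, an OR relationship of the kind discussed by Ren et al. (2024, Section 3.3). The increments

$$\bar u^{(m+1)}-\bar u^{(m)}=\binom{n-m-1}{M-1}\Big/\binom nM$$

are nonnegative and nonincreasing, so Assumptions 2 and 3 hold with $p=1$. Here $n\bar u^{(1)}=M$ and $|A^{(k)}|=\binom Mk$. Therefore $8^M$ in the last expression of (7) cannot be replaced by anything smaller than $(2^M-1)/M$.

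**Scenario 3.** Let $n$ be even, let $M\ge3$ be odd, and set

$$v=\sum_{i=1}^n x_i+\sum_{|S|=M}\ \prod_{i\in S}\big((-1)^ix_i\big).$$

Relabeling the variables by $i\mapsto n+1-i$ reverses the sign of the second sum. Hence $A^{(M)}=0$ and $\bar u^{(m)}=m$, and Assumptions 2 and 3 hold with $p=1$. Yet $R^{(M)}=\binom nM$ for every $\tau\le1$. The three assumptions therefore do not imply sparsity without some control of cancellation.

## 4 Significance of the short proof

• The proof shows what each part of the theorem rests on. Inequalities (5) and (6) are rearrangements of $0\le\bar u^{(m_0)}\le n^p\bar u^{(1)}$. They bound $\delta$ in terms of $1/|\lambda|$, which depends on the network and which the original proof does not estimate. Part (b) supplies that estimate, so that $\mathcal O(n^{p+\delta})$ becomes a growth rate that is uniform over networks.

• The proof covers two boundary cases that the original argument leaves implicit. One is $\bar u^{(1)}=0$. The other arises when every $|A^{(k)}|/\bar u^{(1)}$ is too small to contribute a leading term to the base-$n$ representation.

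## 5 Conclusion, discussion, and open questions

The sparsity theorem of Ren et al. (2024) follows from evaluating the random-masking polynomial at one point. Interpolating the same polynomial replaces $n^\delta$ by a constant that depends only on $M$.

The explicit bound is useful when $n$ is large relative to $M$. It gives no numerical improvement in the original experiments, where $n=10$ and $M=9$. We have not optimized the constant $8^M$. Scenario 3 also leaves open which properties of trained networks keep $|\eta^{(k)}|$ away from zero.

## Ethics statement

This work is mathematical and uses no data or human subjects.

## Reproducibility statement

The theorems are proven in the appendices, and no claim relies on computation.

## A Proofs of the theorems

### A.1 Proof of Theorem 1

Insert (1), write $S=T\cup D$ with $D\subseteq N\setminus T$, and apply the binomial theorem:

$$\sum_{S\subseteq N}I(S)\,t^{|S|}=\sum_{T\subseteq N}u(T)\,t^{|T|}\sum_{D\subseteq N\setminus T}(-t)^{|D|}=\sum_{T\subseteq N}u(T)\,t^{|T|}(1-t)^{n-|T|}.$$

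Grouping the sets by size on both sides gives (2). ∎

### A.2 Proof of Theorem 2

**Part (a).** Take $m_0=n$ and all $a_i^{(k)}=0$, so that $a_i=0$ and $\lambda=\sum_k\lambda^{(k)}$. It suffices to arrange

$$A^{(k)}=\lambda^{(k)}n^{p+\delta}\,\bar u^{(1)},\qquad|\lambda^{(k)}|\le1,\qquad0<\lambda n^\delta\le1,\tag{8}$$

because the last condition says exactly that $\lambda>0$ and that (5) holds.

If $\bar u^{(1)}=0$, then (2) and (3) give $F=0$, so every $A^{(k)}$ vanishes. Take $\delta=0$, $\lambda^{(1)}=1$, and all other $\lambda^{(k)}=0$.

Otherwise, (2) at $t=1$ gives $\sum_{k=1}^MA^{(k)}=\bar u^{(n)}>0$, so $L=\max_k|A^{(k)}|$ is positive. Define $\lambda^{(k)}$ and $\delta$ by

$$\lambda^{(k)}=\frac{A^{(k)}}{L},\qquad n^\delta=\frac{L}{n^p\,\bar u^{(1)}}.$$

The first two conditions in (8) hold by definition. Since $\lambda=\bar u^{(n)}/L$, we have

$$\lambda n^\delta=\frac{\bar u^{(n)}}{n^p\,\bar u^{(1)}}\in(0,1]$$

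by (3). This completes the proof of the published theorem.

**Part (b).** By (2) and (3), $0\le F(t)\le\bar u^{(n)}$ for $t\in[0,1]$. Since $\deg F\le M$, Lagrange's formula gives

$$F(t)=\sum_{j=0}^MF(j/M)\prod_{\substack{0\le \ell\le M\\ \ell\ne j}}\frac{Mt-\ell}{j-\ell}.$$

Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. This norm satisfies $\|PQ\|\le\|P\|\,\|Q\|$. In the $j$-th product, the numerator therefore has norm at most $\prod_{\ell\ne j}(M+\ell)\le(2M)!/M!$. The denominator has absolute value $j!\,(M-j)!$. Hence

$$\sum_{k=1}^M|A^{(k)}|=\|F\|\le\bar u^{(n)}\sum_{j=0}^M\frac{(2M)!}{M!\,j!\,(M-j)!}=\binom{2M}{M}2^M\,\bar u^{(n)}\le8^M\,\bar u^{(n)}.$$

With (3), this proves (7). In the construction of part (a), either $\lambda=1$ or $\lambda=\bar u^{(n)}/L\ge8^{-M}$. By (8), $n^\delta\le1/\lambda\le8^M$. ∎

### A.3 Proof of Theorem 3

Every salient interaction has absolute value at least $\tau$, so

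$$\tau R^{(k)}\le\sum_{|S|=k}|I(S)|=\frac{|A^{(k)}|}{|\eta^{(k)}|}.$$

Substituting (4) gives the first inequality, and (7) gives the second. ∎

### A.4 Derivation of Assumption 1 from the derivative condition

Suppose that all derivatives of $v$ of order above $M$ vanish everywhere. By Taylor's theorem, $v$ is a polynomial of degree at most $M$. Since (1) is linear in $v$, it suffices to treat one monomial. If $|S|>M$, some variable $i\in S$ does not occur in it. For each $T\subseteq S\setminus\{i\}$, the terms of (1) indexed by $T$ and $T\cup\{i\}$ then cancel, so $I(S)=0$. ∎

## B Other choices of the coefficients

This appendix is not needed for Theorems 2 and 3. It shows that the conclusions also hold for the particular coefficients constructed by Ren et al. (2024), again without a determinant.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $\bar u^{(1)}>0$. Let (4) hold with arbitrary real coefficients, with the $\lambda^{(k)}$ not all zero. Then some $m_0\in\{n-M,\dots,n\}$ gives $\lambda\neq0$, and (5) and (6) hold for every such $m_0$.*

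*Proof.* The polynomials $\binom z1,\dots,\binom zM$ have distinct degrees. Thus $\sum_k\lambda^{(k)}\binom zk/\binom nk$ is a nonzero polynomial of degree at most $M$. It cannot vanish at all $M+1$ points $n-M,\dots,n$, which gives $m_0$.

Put $t=s/(1+s)$ in (2), multiply by $(1+s)^n$, and compare coefficients of $s^m$. This yields

$$\bar u^{(m)}=\sum_{k=1}^M\frac{\binom{n-k}{m-k}}{\binom nm}A^{(k)}=\sum_{k=1}^M\frac{\binom mk}{\binom nk}A^{(k)},$$

where terms with $k>m$ are zero. Set $m=m_0$ and substitute (4). By (3),

$$0\le\lambda n^\delta+\sum_i a_in^{i-p}=\frac{\bar u^{(m_0)}}{n^p\,\bar u^{(1)}}\le1.$$

The right inequality gives (5) when $\lambda>0$, and the left gives (6) when $\lambda<0$. ∎

In the base-$n$ representation, with digits carrying the sign of $A^{(k)}$, we have $|\lambda^{(k)}|\,n^{p+\delta}\,\bar u^{(1)}\le|A^{(k)}|$. Ren et al. normalize so that $\max_k|\lambda^{(k)}|=1$. By (7), their exponent therefore also satisfies $n^\delta\le8^M$.
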